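# Efficient Square Roots of Quantum Circuits without Ancillas or a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational algorithm has been proposed for learning a square root of an $n$-qubit circuit $V$ with an ansatz on the same $n$ qubits. We ask whether the circuit it searches for exists. We prove that if $V$ has $s$ gates, then some circuit $U$ with $\mathrm{poly}(n,s,1/\epsilon)$ gates satisfies $\|U^2-V\|\le\epsilon$. The circuit uses *no ancilla qubits*, we assume *nothing about the spectrum* of $V$, and the error is in operator norm. The same holds for higher roots. Access to the gates is essential: with $V$ as a black box, exponential size is necessary. Our method has two further consequences. A constant number of clean ancillas can be removed from any circuit at polynomial cost, with error in the normalized Schatten 2-norm. Also, the output of any circuit on $n+O(1)$ qubits can be sampled on $n$ qubits at polynomial cost.

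## 1 Introduction

A variational quantum algorithm searches a family of small circuits for one that minimizes a loss. It needs a loss that can be estimated, and it needs the family to contain a good solution. Chen, Miyahara, Bouchard and Roychowdhury [1] supplied such a loss for learning unitaries, based on the normalized Schatten 2-norm. As an application, they proposed to learn a square root of an $n$-qubit operation $V$ by fitting $U(\xi)U(\xi)$ to $V$. Their proposal raises a question that appears not to have been asked: *if $V$ has a small circuit, is there a small circuit $U$ on the same qubits with $U^2\approx V$?*

A spare qubit makes the problem trivial, since $\begin{pmatrix}0&V\\ I&0\end{pmatrix}$ squares to $I\otimes V$, but this gives no root of $V$ itself. Fractional powers of $V$ can be obtained by phase estimation [2] or singular value transformation [3]. Both methods use ancillas. For accuracy on all inputs, both also need a spectral gap at the branch cut, a requirement akin to the rounding promise of coherent phase estimation [4]. Without a gap, the principal root has no worst-case query bound [2].

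Recent work reduces the workspace of quantum matrix arithmetic to one or two ancillas [5, 6, 7]. Closest to ours is that of Kang and Su [5], whose Hamiltonian block encoding and commutator identity for products we use. Their cost per operation grows with the precision, so nesting their operations to logarithmic depth gives a superpolynomial bound. Circuit cutting goes below the original width, at a cost exponential in the number of gates cut [8]. Marshall, Tura and Dunjko [9] proved obstructions to removing even one qubit efficiently by local cuts, and left non-local schemes open.

We answer the square root question affirmatively, with neither ancillas nor a gap. The proof has two parts.

First, we show that every Hamiltonian given by a logarithmic-depth matrix formula can be simulated without ancillas at polynomial cost. The main step is a unitary analogue of the theorem of Ben-Or and Cleve [10] that loses only a *constant* factor per level. We combine it with Savitch's recursion [11]. Computing small corrections from coarse inputs is in the spirit of the Solovay–Kitaev algorithm [12].

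Second, we show that every circuit is close to the exponential of such a Hamiltonian. This is a complexity-theoretic counterpart of Lin's theorem [13] that, in a C\*-algebra of real rank zero, unitaries connected to the identity are limits of exponentials. We place the branch cut where the spectrum is *dense*, and split the eigenspace there with an oversampled random range finder [14].

Section 2 fixes notation. Sections 3 and 4 contain the first part of the proof, and Section 5 contains the second. Section 6 derives the results on roots, ancilla removal and virtual qubits. Two supporting lemmas are proved in the appendices.

## 2 Background and Notations

A *gate* is an arbitrary unitary on at most two qubits. An $n$-qubit *circuit* is a product of gates on those $n$ qubits, and its *size* is the number of gates. Every $n$-qubit unitary has a circuit of size $2^{O(n)}$ [15].

We write $N=2^n$ and $\tau=\mathrm{Tr}/N$, and take $n\ge3$ and $0<\epsilon\le 1/2$. The operator norm is $\|\cdot\|$, and a *contraction* has norm at most 1. The normalized Schatten 2-norm is $\|A\|_{S_2}=\tau(A^\dagger A)^{1/2}\le\|A\|$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

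After singling out $k$ qubits, the *blocks* of an operator $T$ are the operators $T_{ab}=\langle a|T|b\rangle$ on the remaining qubits, where $0\le a,b<2^k$. We write $e_{ab}=|a\rangle\langle b|$.

**Definition 1.** A *formula* is a binary tree with matrices at its leaves. Each inner node computes from its children either $AB$, or $\alpha A+\beta B$ with $|\alpha|,|\beta|\le1$. **Every node is required to compute a contraction.** We let $D(A)$ be the least depth of a formula for $A$ whose leaves are gates.

Thus $D(A^\dagger)=D(A)$, and a circuit of size $s$ has $D\le\lceil\log_2 s\rceil$.

**Lemma 1.** *Single out $k$ qubits. Suppose that $T$ has a formula of depth $d$, and that all blocks of its leaves have $D\le d_0$. Then $D(T_{ab})\le(k+1)d+d_0$. In particular, $D(T_{ab})\le(k+1)D(T)+1$.*

*Proof.* Linear combinations act blockwise. For a product, compute $(AB)_{ab}=\sum_cA_{ac}B_{cb}$ by a balanced tree of depth $k+1$. Each partial sum is a block of $A\Pi B$ for a projection $\Pi$, so it is a contraction.

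For the last claim, a block of a gate is a contraction on at most two qubits. By the singular value decomposition, it is the average of two gates. ∎

**Definition 2.** A *step of strength $L\ge2$* forms one of the following from operators already available:

- a product or an adjoint;
- a linear combination of two operators, with coefficients of modulus at most $L$;
- $f(X)$, where $X$ is Hermitian or unitary, and $f$ is bounded by $L$ and $L$-Lipschitz on the real line or the unit circle, respectively.

**Lemma 2.** *Suppose that a contraction $B$ is obtained from $I$ and contractions $A_i$ in $r$ steps of strength $L$. For $0<\xi\le1/2$, $B$ is within $\xi$ of the value of a formula of depth $O_r(\log(L/\xi))$ with leaves $I,A_i,A_i^\dagger$.*

The proof, by polynomial approximation, is in Appendix A. We also use three published results.

**(R1)** [16] If $X_1,\dots,X_m$ are independent Hermitian $N\times N$ matrices with mean zero and norm at most 2, then $\mathbb P(\|\frac1m\sum X_j\|\ge\xi)\le2Ne^{-m\xi^2/32}$.

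**(R2)** [17] For all $t$ and $\xi$ there is a random $n$-qubit circuit $G$ of size $\mathrm{poly}(n,t,\log(1/\xi))$ such that $\mathbb E\,G^{\otimes t}\otimes\bar G^{\otimes t}$ is within $\xi$ of its Haar value in operator norm.

**(R3)** [18] If $F:U(N)\to\mathbb R$ is $L$-Lipschitz in the Frobenius norm, then $\mathbb P(F\ge\mathbb EF+t)\le e^{-cNt^2/L^2}$ under Haar measure.

## 3 Quantum Evaluation of Matrix Formulas with Two Work Qubits

Let the workspace be $\mathbb C^4$. We encode a contraction $A$ by the unitary

$$\mathcal E(A)=\exp\Big(\tfrac1{16}\big(e_{01}\otimes A-e_{10}\otimes A^\dagger\big)\Big),\qquad \|\mathcal E(A)-I\|\le\tfrac1{16}.$$

We will approximate this entire unitary, so the work qubits need not be clean.

A *word* $w$ is a product of $|w|$ letters. Each letter is $X^{\pm1}$, $Y^{\pm1}$, or a constant unitary on the workspace. We regard words as functions on

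$$\Omega=\{(X,Y)\text{ unitary}:\ \|X-I\|,\ \|Y-I\|\le\tfrac18\},$$

with the metric $\max\{\|X-X'\|,\|Y-Y'\|\}$. The next lemma expresses one node of a formula as a product of words that become longer but less sensitive to their inputs.

**Lemma 3.** *There is an absolute constant $C_1\ge2$ with the following property. For each node operation $\phi(A,B)$ of Definition 1, there are words $v_0,v_1,\dots$ such that*

1. *$|v_j|\le C_1^{j+1}$;*
2. *$v_j$ is $C_14^{-j}$-Lipschitz on $\Omega$;*
3. *for contractions $A,B$ and $(X,Y)=(\mathcal E(A),\mathcal E(B))$, we have $\|v_0v_1\cdots v_j-\mathcal E(\phi(A,B))\|\le C_14^{-j}$.*

*Proof.* For an operator-valued function on $\Omega$, set $[\![F]\!]=\sup\|F\|+\mathrm{Lip}(F)$. This norm is complete, submultiplicative and invariant under adjoints.

*Decoding.* Let $Z=\mathrm{diag}(1,-1,1,-1)$ and $S=S(X)=(X^{-1}ZX)_{01}$. On $\Omega$ we have $\|S\|\le1/4$ and $\mathrm{Lip}(S)\le2$. Hence

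$$[\![(SS^\dagger)^iS]\!]\le(4i+3)16^{-i}.\tag{1}$$

If $X=\mathcal E(A)$, then $X^{-1}ZX=ZX^2$. So $S$ is obtained from $A$ by replacing each singular value $\sigma$ with $\sin(\sigma/8)$. Write $\arcsin y=\sum_ib_iy^{2i+1}$, where $0<b_i\le1$, and put

$$\Delta(X)=8\sum_{i\ge0}b_i(SS^\dagger)^iS.$$

Then $\Delta(\mathcal E(A))=A$. Define

$$F=\tfrac1{16}\big(e_{01}\otimes\phi(\Delta(X),\Delta(Y))-\text{h.c.}\big),$$

so that $e^F=\mathcal E(\phi(A,B))$ at $(\mathcal E(A),\mathcal E(B))$. Define $F_j$ in the same way, with both series truncated at $i\le j$. By (1),

$$[\![F_j]\!]\le C,\qquad [\![e^{F_j}-e^F]\!]\le C4^{-j}.\tag{2}$$

*Expansion in reflections.* An *expression* is a finite sum $\sum_lc_lR_l$, where $c_l\in\mathbb C$ and $R_l=w_lP_lw_l^{-1}$ for a word $w_l$ and a Pauli operator $P_l$ on the workspace. Its *weight* is $\sum_l(1+|c_l|)(1+|w_l|)$. Adjoints preserve weight, and conjugation by a constant unitary at most doubles it.

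For $R=wPw^{-1}$, the operator $v=e^{i\pi R/4}=we^{i\pi P/4}w^{-1}$ is a word. The parameter-shift identity [19] states that

$$i[R,R']=vR'v^{-1}-v^{-1}R'v.$$

Hence the commutator of expressions of weights $\mu,\mu'$ is an expression of weight at most $4\mu\mu'$.

Each $e_{ab}$ is an expression of constant weight, and

$$[e_{10},[e_{10},X^{-1}ZX]]=-2e_{10}\otimes S,\qquad [e_{02}\otimes T,\ e_{21}\otimes T']=e_{01}\otimes TT'.$$

Conjugation by permutation matrices moves any off-diagonal matrix unit to any other. So if $T$ is a monomial of degree $i$ in $S(X),S(Y)$ and their adjoints, then $e_{01}\otimes T$ is an expression of weight at most $C^i$.

It follows that $F_j$ is an expression minus its adjoint. We can therefore write $F_j=\sum_lic_lR_l$ with **real** $c_l$ and with weight at most $C^{j+1}$.

*Product formula.* Choose $1\le\lambda\le C^{j+1}$ with $\sum_l[\![c_lR_l]\!]\le\lambda$, and let $r=\lceil4^j\lambda^2\rceil$. The product $w=\prod_le^{ic_lR_l/r}$ is a word. Comparing power series gives

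$$[\![w-e^{F_j/r}]\!]\le2\lambda^2/r^2.$$

By (2), both $w$ and $e^{F_j/r}$ thus have $[\![\cdot]\!]\le e^{C/r}$. Telescoping gives $[\![w^r-e^{F_j}]\!]\le C\lambda^2/r$. So the word $u_j=w^r$ satisfies

$$|u_j|\le C^{j+1},\qquad[\![u_j-e^F]\!]\le C4^{-j},\qquad[\![u_j]\!]\le C.$$

Set $v_0=u_0$ and $v_j=u_{j-1}^{-1}u_j$. Claims 1 and 3 follow at once. Claim 2 follows from $v_j-I=u_{j-1}^\dagger(u_j-u_{j-1})$. ∎

We now give the longer words cheaper and less accurate inputs.

**Theorem 1.** *There are absolute constants $\Gamma,\omega$ such that, if $D(A)\le d$ and $\delta>0$, then $\mathcal E(A)$ is within $\delta$ of a circuit of size at most $\Gamma^{d+1}\delta^{-\omega}$. The circuit acts only on the two work qubits and the qubits of $A$.*

*Proof.* We use induction on $d$. For $\delta\ge1/16$ we use the empty circuit. Every approximation constructed is therefore within $1/8$ of $I$. If $A$ is a gate, then $\mathcal E(A)$ acts on at most four qubits and has an exact circuit of constant size.

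Let $A=\phi(A',A'')$ with $D(A'),D(A'')\le d-1$, and let $\delta<1/16$. Put

$$\delta_j=\frac{2^j\delta}{4C_1},\qquad \ell=\lceil\log_4(2C_1/\delta)\rceil.$$

Let $X_j,Y_j$ be the circuits that approximate $\mathcal E(A'),\mathcal E(A'')$ within $\delta_j$. Our circuit is

$$v_0(X_0,Y_0)\,v_1(X_1,Y_1)\cdots v_\ell(X_\ell,Y_\ell).$$

By Lemma 3, its error is at most $\sum_jC_14^{-j}\delta_j+C_14^{-\ell}\le\delta$. With $2^\omega=2C_1$, its size is at most

$$\sum_{j\le\ell}C_1^{j+1}\big(1+\Gamma^d\delta_j^{-\omega}\big)\le2C_1(8C_1)^\omega\delta^{-\omega}+2C_1(4C_1)^\omega\,\Gamma^d\delta^{-\omega}.$$

This is at most $\Gamma^{d+1}\delta^{-\omega}$ once $\Gamma\ge4C_1(8C_1)^\omega$. ∎

## 4 Ancilla-Free Evolution under Shallow Hamiltonians

Lemma 1 allows two of the system's own qubits to serve as the workspace. Theorem 1 then generates the off-diagonal blocks of a Hamiltonian, and a Pauli twirl reduces the general case to these.

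**Theorem 2.** *Let $H$ be a Hermitian contraction on $n$ qubits with $D(H)\le d$. For $T\ge1$ and $|t|\le T$, the unitary $e^{itH}$ is within $\epsilon$ of an $n$-qubit circuit of size $\mathrm{poly}(2^d,n,T,1/\epsilon)$.*

*Proof.* For a uniformly random Pauli string $P$, we have $\mathbb E\,PHP=\tau(H)I$. By (R1), $m=O(nT^2/\epsilon^2)$ random strings satisfy, with probability at least $9/10$,

$$\Big\|H-\tau(H)I-\frac1m\sum_{j=1}^m(H-P_jHP_j)\Big\|\le\frac{\epsilon}{3T}.$$

The scalar term contributes a global phase, which is one gate. Terms with $P_j=I$ vanish. For each other $j$, a Clifford circuit $W_j$ of size $O(n)$ gives $W_jP_jW_j^\dagger=\mathrm{diag}(1,1,-1,-1)\otimes I$. Taking blocks with respect to the first two qubits,

$$H-P_jHP_j=2\sum_{a\in\{0,1\}}\ \sum_{b\in\{2,3\}}W_j^\dagger\big(e_{ab}\otimes A_{jab}+\text{h.c.}\big)W_j,\qquad A_{jab}=(W_jHW_j^\dagger)_{ab}.$$

Each $A_{jab}$ acts on $n-2$ qubits and has $D=O(d+\log n)$ by Lemma 1.

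We must exponentiate a sum of at most $4m$ Hermitian terms whose norms add up to at most $8T$. The first-order product formula with $r=\lceil CT^2/\epsilon\rceil$ rounds has error at most $\epsilon/3$. Each factor equals $\mathcal E\big(\frac{32it}{mr}A_{jab}\big)$, conjugated by $W_j$ and a two-qubit permutation. Apply Theorem 1 to each factor with $\delta=\epsilon/(12mr)$. ∎

## 5 From a Circuit to a Shallow Logarithm

A logarithm must jump somewhere on the unit circle, and a polynomial cannot reproduce the jump for eigenvalues close to it. We use the freedom to choose the branch there: on a narrow spectral window, *any* orthogonal splitting between the two branches will do. The splitting comes from a subspace in general position.

**Lemma 4.** *Let $P_+,P_-$ be mutually orthogonal projections on $n$ qubits whose ranks add up to at most $(1-\rho)N$, where $0<\rho\le1/2$. There is a projection $Q$ with $D(Q)=O(\log(n/\rho))$ such that*

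$$P_+QP_+\ge\gamma^2P_+,\qquad P_-(I-Q)P_-\ge\gamma^2P_-,\qquad\gamma=c\rho.$$

The proof is in Appendix B.

**Lemma 5.** *Let $M$ be Hermitian on $n$ qubits, and let $0<\eta\le1/16$ and $0<\rho\le1/2$. Suppose that at least a fraction $\rho$ of its eigenvalues lie in $[-\eta,\eta]$. Let $\Pi_\pm$ be the spectral projections for $\pm M\ge2\eta$, and let $\Pi_0=I-\Pi_+-\Pi_-$. Then there are Hermitian operators $J,J_0$ with*

$$J_0^2=\Pi_0,\qquad\|J-(\Pi_+-\Pi_-+J_0)\|\le9\eta.$$

*Moreover, $J$ is obtained in $O(1)$ steps of strength $\mathrm{poly}(1/(\eta\rho))$ from $I$, $M$ and a projection $Q$ with $D(Q)=O(\log(n/\rho))$.*

*Proof.* Apply Lemma 4 to the spectral projections $P_\pm$ for $\pm M>\eta$, and put $\mu=\gamma\eta$. Define $h$ to equal $\mu^2$ on $(-\infty,-2\eta]$, $\mu$ on $[-\eta,\eta]$, and $1$ on $[2\eta,\infty)$, with linear interpolation in between.

Let $p$ be the orthogonal projection onto $h(M)\operatorname{ran}Q$, and let $J=2p-I$. The nonzero eigenvalues of $h(M)Qh(M)$ are at least $\mu^4$. Hence

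$$p=f\big(h(M)Qh(M)\big),\qquad f(x)=\min\{1,|x|/\mu^4\},$$

which proves the claim about steps.

Let $v\in\operatorname{ran}\Pi_+$ be a unit vector. Take $w=Q(P_+QP_+)^{-1}v$, with the inverse taken on $\operatorname{ran}P_+$. Then $w\in\operatorname{ran}Q$, $P_+w=v$ and $\|w\|\le1/\gamma$. Therefore

$$\|h(M)w-v\|=\|h(M)(I-P_+)w\|\le\mu/\gamma=\eta.$$

This shows $\|(I-p)\Pi_+\|\le\eta$. Since $\ker p=h(M)^{-1}\ker Q$, the same argument with $\mu^2/h$, $I-Q$ and $P_-$ shows $\|p\Pi_-\|\le\eta$.

Consequently $\|J(I-\Pi_0)-(\Pi_+-\Pi_-)\|\le4\eta$ and $\|\Pi_0J(I-\Pi_0)\|\le4\eta$. So $J$ is within $8\eta$ of $\Pi_+-\Pi_-+\Pi_0J\Pi_0$. Finally, $J^2=I$ gives

$$(1-16\eta^2)\Pi_0\le(\Pi_0J\Pi_0)^2\le\Pi_0.$$

Thus $J_0=\operatorname{sgn}(\Pi_0J\Pi_0)$ satisfies $J_0^2=\Pi_0$ and is within $16\eta^2\le\eta$ of $\Pi_0J\Pi_0$. ∎

**Definition 3.** An *$\epsilon$-logarithm* of a unitary $V$ is a Hermitian $H$ with $\|H\|\le4$ such that $\|V-ze^{iH}\|\le\epsilon$ for some scalar $z$ with $|z|=1$.

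Applying Lemma 5 to $\operatorname{Im}V$ would not suffice, because $\operatorname{Im}V$ is small near both $+1$ and $-1$, and $J_0$ could mix the two windows. A rough logarithm lets us eliminate one of them.

Below, steps are performed on $n+2$ qubits. We identify an $n$-qubit operator $A$ with $I_4\otimes A$, and the matrix units $e_{ab}\otimes I$ are always available. Assembling a $4\times4$ block matrix then takes $O(1)$ steps. So does extracting a block, since $I_4\otimes T_{00}=\sum_ae_{a0}Te_{0a}$.

**Lemma 6.** *There is an absolute constant $0<c_0\le1/2$ with the following property. If $H$ is a $c_0$-logarithm of an $n$-qubit unitary $V$, then an $\epsilon$-logarithm of $V$ is obtained in $O(1)$ steps of strength $\mathrm{poly}(1/\epsilon)$ from $V$, $H/4$ and a projection $Q$ on $n+2$ qubits with $D(Q)=O(\log(n/\epsilon))$.*

*Proof. A scalar calculation.* Put $g_\pm(z)=\max\{0,\pm\operatorname{Re}z\}$. For unitary $V$ and Hermitian $B$, define

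$$M(V,B)=\begin{pmatrix}\operatorname{Im}V&g_-(V)&g_-(V)&0\\ g_-(V)&B-\pi&0&0\\ g_-(V)&0&B+\pi&0\\0&0&0&I\end{pmatrix}.$$

For real $x$,

$$\det M(e^{ix},x)=(x^2-\pi^2)\sin x-2x\,g_-(e^{ix})^2.$$

This function is odd, negative on $(0,2\pi)$, and positive on $(2\pi,7.5]$. At $x\in\{0,\pm2\pi\}$, the kernel of $M(e^{ix},x)$ is spanned by $|0\rangle$, and $g_+(e^{ix})=1$. By compactness, there is an absolute $0<\sigma\le1/2$ such that

$$M(e^{ix},x)^2+g_+(e^{ix})\,e_{00}\ge2\sigma^2\qquad(|x|\le7.5).$$

By the spectral theorem, this also holds with $x$ replaced by any Hermitian $B$ of norm at most $7.5$.

For a fixed continuous $g$, the map $V\mapsto g(V)$ on unitaries is uniformly continuous in operator norm, independently of the dimension. (Approximate $g$ by a trigonometric polynomial.) So there is an absolute $c_0$ such that

$$M(V,B)^2+e_{00}\otimes g_+(V)\ge\sigma^2\quad\text{whenever }\|B\|\le7.5\text{ and }\|V-e^{iB}\|\le c_0.\tag{3}$$

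*Isolating a dense window.* Let $\eta=\min\{\sigma/2,\epsilon/40\}$. Write $V=e^{i\Theta}$, with the spectrum of $\Theta$ in $(-\pi,\pi]$. Multiplying $V$ by a phase does not affect Definition 3. By averaging over this phase, we may assume that at least a fraction $\eta/\pi$ of the eigenvalues of $\Theta$ lie in $[-\eta,\eta]$.

Choose $|\varphi|\le\pi$ with $\|V-e^{i(H+\varphi)}\|\le c_0$, and let $M=M(V,H+\varphi)$. Let $\mathcal K$ be $|0\rangle$ tensored with the spectral subspace $|\Theta|<\pi/2$.

On that spectral subspace $g_-(V)=0$. So $\mathcal K$ is invariant under $M$, which acts on it as $\sin\Theta$. On $\mathcal K^\perp$ the operator $e_{00}\otimes g_+(V)$ vanishes, so (3) gives $|M|\ge\sigma\ge2\eta$ there.

Apply Lemma 5 to $M$ with $\rho=\eta/(4\pi)$. By the preceding paragraph,

$$\Pi_0=e_{00}\otimes P,\qquad P=\mathbf 1\{|\Theta|<\arcsin2\eta\},$$

and $\Pi_+-\Pi_-$ acts on $\mathcal K$ as $\operatorname{sgn}(\Theta)(I-P)$. We regard $J_0$ as an $n$-qubit operator with $J_0^2=P$.

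*The new logarithm.* Fix a Lipschitz function $0\le b\le1$ on the circle with $b(e^{ix})=1$ for $|x|\le\pi/4$ and $b(e^{ix})=0$ for $\pi/2\le|x|\le\pi$. Put

$$u(e^{ix})=x-\pi\big(1-b(e^{ix})^2\big)\operatorname{sgn}x\qquad(|x|\le\pi).$$

The function $u$ is Lipschitz on the circle, since it equals $x$ near $x=0$ and vanishes at $x=\pm\pi$. Define

$$H'=u(V)-\pi\,b(V)\,J_{00}\,b(V).$$

This takes $O(1)$ further steps.

Replacing $J$ by $\Pi_+-\Pi_-+J_0$ changes $H'$ by at most $9\pi\eta$. The range of $|0\rangle\otimes b(V)$ lies in $\mathcal K$, and $b(V)P=P$. So the result of the replacement is $H_*+\Theta P$, where

$$H_*=(\Theta-\pi\operatorname{sgn}\Theta)(I-P)-\pi J_0.$$

Here $\|\Theta P\|\le\pi\eta$, $\|H_*\|\le\pi$, and $e^{iH_*}=-V(I-P)-P$. Hence

$$\|H'\|\le\pi+10\pi\eta\le4,\qquad\|V+e^{iH'}\|\le11\pi\eta\le\epsilon.\qquad∎$$

It remains to find a rough logarithm. We build one by divide and conquer, working at constant precision until the last step.

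**Theorem 3.** *Every $n$-qubit circuit $V$ of size $s$ has an $\epsilon$-logarithm $H$ with $D(H/4)=O(\log(ns/\epsilon))$.*

*Proof.* We first record how to convert steps into depth. Suppose that an $\epsilon'$-logarithm $H$ is obtained in $O(1)$ steps of strength $L$ from contractions whose blocks have $D\le d_0$. Approximate $I_4\otimes H/4$ within $\epsilon'/4$ by Lemma 2, extract the $(0,0)$ block by Lemma 1, and take its Hermitian part. This yields a $2\epsilon'$-logarithm $\tilde H$ with

$$D(\tilde H/4)\le d_0+O(\log(L/\epsilon')).\tag{4}$$

Arrange the gates of $V$ in a balanced binary tree. We construct a $(c_0/3)$-logarithm of the subcircuit at each node. A single gate has a $0$-logarithm $H$ on at most two qubits, and $D(H/4)\le1$.

Consider a subcircuit $V'=V_2V_1$, with $(c_0/3)$-logarithms $H_1,H_2$ of its halves. Let $m=\lceil12/c_0\rceil$ and

$$W_j=e^{ijH_2/m}e^{iH_1}\qquad(0\le j\le m).$$

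Then $H_1$ is a $0$-logarithm of $W_0$, and $\|W_j-W_{j-1}\|\le c_0/3$. A $(c_0/3)$-logarithm of $W_{j-1}$ is therefore a $c_0$-logarithm of $W_j$, and Lemma 6 improves it to a $(c_0/3)$-logarithm of $W_j$.

The subcircuit $V'$ is within $2c_0/3$ of a phase times $W_m$. So after $m$ rounds we have a $c_0$-logarithm of $V'$. Use Lemma 6 once more to obtain a $(c_0/6)$-logarithm of $V'$.

Altogether we have taken $O(1)$ steps of strength $O(1)$. The inputs were $H_1/4$, $H_2/4$, $V'$, the matrix units, and projections whose blocks have $D=O(\log n)$ by Lemma 1. By (4), $V'$ has a $(c_0/3)$-logarithm $H$ with

$$D(H/4)\le\max\{D(H_1/4),\ D(H_2/4),\ C\log(ns)\}+C.$$

At the root this gives depth $O(\log(ns))$. A final application of Lemma 6 with precision $\epsilon/2$, followed by (4), completes the proof. ∎

## 6 Applications to Quantum Circuit Learning and Compilation

We can now answer the question of the introduction.

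**Theorem 4.** *Let $V$ be an $n$-qubit circuit of size $s$, and let $q\ge2$ be an integer. There is an $n$-qubit circuit $U$ of size $\mathrm{poly}(n,s,q,1/\epsilon)$ with*

$$\|U^q-V\|\le\epsilon.$$

*Proof.* Theorem 3 gives $H$ and $z$ with $\|V-ze^{iH}\|\le\epsilon/2$ and $D(H/4)=O(\log(ns/\epsilon))$. By Theorem 2, some circuit $U$ of the stated size is within $\epsilon/(2q)$ of $z^{1/q}e^{iH/q}$. ∎

By routing with SWAP gates, a single brickwork ansatz with $\mathrm{poly}(n,s,1/\epsilon)$ general two-qubit gates contains such a square root for every $V$ of size $s$. The training loss of [1] is an average of $\|(U^2-V)\psi\|^2$ over sampled states $\psi$. Its minimum over this ansatz is therefore at most $\epsilon^2$ for every choice of samples. The circuit of Theorem 4 also has output fidelity at least $1-\epsilon^2$ on every input.

The construction has to use the gates inside $V$.

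**Theorem 5.** *Let $V$ be a Haar-random $n$-qubit unitary. With probability $1-o(1)$, every $n$-qubit circuit $U$ made of at most $S=2^{n/2}$ gates and calls to $V^{\pm1}$ satisfies $\|U^2-V\|_{S_2}\ge1$. The gates may depend on $V$.*

*Proof.* Fix a sequence of gates and calls, and let $F(V)=\operatorname{Re}\tau(V^\dagger U^2)$. Since $F(-V)=-F(V)$, its mean is zero. It is $(2S+1)/\sqrt N$-Lipschitz in the Frobenius norm, so (R3) gives $\mathbb P(F\ge1/4)\le e^{-cN}$.

Rounding each gate to a $1/(8S)$-net changes $F$ by at most $1/4$. There are at most $\exp(S\,\mathrm{poly}(n))=e^{o(N)}$ rounded sequences. By the union bound, with probability $1-o(1)$ all sequences have $F\le1/2$. Finally, $\|U^2-V\|_{S_2}^2=2-2F$. ∎

In the normalized Schatten 2-norm, one random angle can replace Section 5, much as random rounding promises are used in [20]. The target may then itself need ancillas. The case $q=1$ below removes them.

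**Theorem 6.** *Suppose that an $n$-qubit unitary $V$ is implemented by a circuit of size $s$ with $k$ ancillas that start and end in $|0\rangle$. For every integer $q\ge1$ there is an $n$-qubit circuit $U$ of size $(2s)^{O(k+1)}\mathrm{poly}(n,q,1/\epsilon)$ with $\|U^q-V\|_{S_2}\le\epsilon$.*

*Proof.* Since $V$ is a block of the given circuit, $D(V)\le(k+1)\lceil\log_2s\rceil+1$. Let $m=\lceil80/\epsilon^2\rceil$, draw $\theta$ uniformly from $[-\pi,\pi]$, and put

$$H_\theta=\sum_{j=1}^m\frac{(-1)^{j+1}}{ij}\big(e^{ij\theta}V^j-e^{-ij\theta}V^{-j}\big).$$

Balanced trees give $D(H_\theta/2m)\le D(V)+O(\log m)$.

The operator $H_\theta$ is the truncated Fourier series of $x$ on $(-\pi,\pi)$, evaluated at the argument of $e^{i\theta}V$. By Parseval's identity,

$$\mathbb E_\theta\|e^{iH_\theta}-e^{i\theta}V\|_{S_2}^2\le\sum_{j>m}\frac2{j^2}\le\frac2m.$$

So this distance is at most $\epsilon/2$ with probability at least $9/10$. Use Theorem 2 to approximate $e^{-i\theta/q}e^{iH_\theta/q}$ within $\epsilon/(2q)$. ∎

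Apart from one global phase, every choice in this proof is explicit or uniformly random. The following theorem is also explicit, and gives a non-local scheme of the kind left open in [9].

**Theorem 7.** *Let $W$ be a circuit of size $s$ on $n+k$ qubits, where $k\ge1$. The outcome of measuring all qubits of $W|0\rangle$ can be sampled within total variation distance $\epsilon$ using an expected $O(2^k/\epsilon)$ runs of $n$-qubit circuits of size $(2s)^{O(k)}\mathrm{poly}(1/\epsilon)$.*

*Proof.* Single out $k+2$ qubits, and write $W|0\rangle=\sum_a|a\rangle\psi_a$ with $\psi_a=W_{a0}|0\rangle$. By Lemma 1, $D(W_{a0})\le(k+3)\lceil\log_2s\rceil+1$.

Let $\zeta=\sqrt{\epsilon/8}$ and $\delta=2^{-k/2}\zeta^3/32$. Choose $a$ uniformly, and use Theorem 1 to apply $\mathcal E(\zeta W_{a0})$ within $\delta$ to $|1\rangle|0\rangle$. Measure all qubits. If the workspace reads $0$, output $a$ together with the other $n-2$ bits. Otherwise repeat.

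By the power series of $\mathcal E$, the accepted component is $\frac\zeta{16}(\psi_a+\chi_a)$, where

$$\|\chi_a\|\le\zeta^2\|\psi_a\|+16\delta/\zeta.$$

Hence $\|\sum_a|a\rangle\chi_a\|\le2\zeta^2=\epsilon/4$. A run accepts with probability $\Omega(2^{-k}\epsilon)$. Conditioned on acceptance, its output is distributed as a measurement of a unit vector within $\epsilon/2$ of $W|0\rangle$. ∎

## 7 Concluding Remarks

Every polynomial-size quantum circuit has polynomial-size approximate roots on its own qubits, whatever its spectrum. The square root task of [1] therefore always has a solution within a polynomial-size ansatz.

The results have limits. The exponents are absolute but very large, so the constructions are not practical as they stand. Theorem 4 is an existence statement: its windows and ranks depend on eigenvalue counts, and we do not claim that a classical compiler or gradient descent finds the circuit efficiently. We also leave open whether ancilla removal holds in operator norm, and whether the dependence on $1/\epsilon$ in Theorem 4 can be made polylogarithmic.

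## Appendix A: Lemma 2 Supplement

*Rescaling.* Let $m\ge2$, and suppose that $Y=\sum_jc_jY_j$ is a contraction, with at most $m$ terms and $|c_j|\le m$. If each $Y_j$ has a formula of depth at most $d$, then $Y$ has one of depth $d+O(\log m)$. To see this, take $\ell=\lceil2\log_2m\rceil$, form $2^{-\ell}Y$ by a balanced tree, and double the result $\ell$ times.

Choose $R=L^{O_r(1)}$ with $R\ge2L$ so that every operator $X$ in the derivation has norm at most $R/2$. We show by induction on the steps that, for every $\xi\le1/2$, $X/R$ is within $\xi$ of a formula of depth $O_r(\log(L/\xi))$. Any such approximation is a contraction, so rescaling applies to it.

Inputs and adjoints are immediate. For products and linear combinations, approximate the scaled arguments within $\xi/(2R)$ and rescale.

For functions we use Fejér means. A $2\pi$-periodic, $O(L)$-Lipschitz function bounded by 1 is within $\xi/2$ of a trigonometric polynomial of degree $m=\mathrm{poly}(L/\xi)$ whose coefficients have modulus at most 1. Let $Y$ approximate $X/R$ within $\xi'$.

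*Unitary $X$.* Expand $f(e^{ix})/R$. The operator $Y'=RY/(1+R\xi')$ is a contraction within $2R\xi'$ of $X$. Substitute powers of $Y'$ and $Y'^\dagger$ for the positive and negative powers of $X$. This adds depth $O(\log(mR))$ and error $O(m^2R\xi')$.

*Hermitian $X$.* Replace $Y$ by its Hermitian part. Expanding $f(R\cos x)/R$ gives a combination of Chebyshev polynomials $T_j$ with coefficients of modulus at most 2. The recursion

$$T_{i+j}=2\big(T_iT_j-\tfrac12T_{i-j}\big),\qquad i-j\in\{0,1\},$$

computes $T_j(Y)$ for $j\le m$ through contractions, in depth $O(\log m)$. It also gives $\|T_j(Y)-T_j(X/R)\|\le\mathrm{poly}(m)\,\xi'$.

In both cases $\xi'=(\xi/R)^C$ suffices, which closes the induction. Finally, recover $B$ from an approximation of $B/R$ in the same way that $Y'$ was obtained from $Y$. ∎

## Appendix B: Lemma 4 Supplement

If $N\le C\rho^{-2}$, take $Q=P_+$. It is the average of $I$ and a unitary, so $D(Q)=O(\log N)$. Assume from now on that $N>C\rho^{-2}$, with $C$ large.

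Let $Q_0$ project onto the first $r=\operatorname{rank}P_++\lceil\rho N/4\rceil$ basis states. Then $N-r\ge\operatorname{rank}P_-+\rho N/4$. The binary expansion of $r$ writes $Q_0$ as a sum of at most $n$ mutually orthogonal products of one-qubit projections, so $D(Q_0)=O(\log n)$. We take $Q=GQ_0G^\dagger$.

*Haar-random $G$.* Let $m=\operatorname{rank}P_+$ and $\nu=r-m$. The condition on $P_+$ is vacuous if $m=0$, so suppose $m\ge1$. Let $X$ be an $N\times m$ matrix of independent standard complex Gaussians, and let $X_1$ consist of its first $r$ rows.

The restriction of $G^\dagger$ to $\operatorname{ran}P_+$ is distributed as $X(X^\dagger X)^{-1/2}$. In this realization, the least eigenvalue of $P_+QP_+$ on $\operatorname{ran}P_+$ is at least $\lambda_{\min}(X_1^\dagger X_1)/\|X\|^2$.

We bound the numerator by Edelman's argument [21]. The unordered eigenvalues of $X_1^\dagger X_1$ have density

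$$Z_{m,\nu}^{-1}\prod_ix_i^\nu e^{-x_i}\prod_{i<j}(x_i-x_j)^2,\qquad Z_{m,\nu}=\prod_{j=1}^mj!\,(\nu+j-1)!.$$

Since $(x_i-x)^2\le x_i^2$ for $x_i\ge x\ge0$, the density of the least eigenvalue at $x$ is at most

$$m\,x^\nu\,\frac{Z_{m-1,\nu+2}}{Z_{m,\nu}}=\frac{r!\,x^\nu}{(m-1)!\,\nu!\,(\nu+1)!}.$$

Integrating gives

$$\mathbb P(\lambda_{\min}\le x)\le\Big(\frac{e^2rx}{(\nu+1)^2}\Big)^{\nu+1}.$$

At $x=\rho^2N/(16e^3)$ this is at most $e^{-\rho N/4}$. The standard Gaussian norm bound gives $\|X\|^2\le CN$ except with probability $e^{-N}$.

Hence, for some $\lambda=c\rho^2\le1/2$, the inequality $P_+QP_+\ge2\lambda P_+$ fails with probability at most $2e^{-\rho N/4}$. The same holds for $P_-(I-Q)P_-\ge2\lambda P_-$.

*Passing to a circuit.* Put

$$t=\lceil\lambda^{-1}\ln(16N)\rceil,\qquad\beta=(1-\lambda)^t,\qquad \Phi(G)=\mathrm{Tr}\big[(P_+(I-Q)P_+)^t\big]+\mathrm{Tr}\big[(P_-QP_-)^t\big].$$

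Then $e^{-1}(16N)^{-2}\le\beta\le1/(16N)$. Since $\rho N\ge\sqrt{CN}$ with $C$ large, we have $2e^{-\rho N/4}\le\beta^2$. Therefore

$$\mathbb E_{\rm Haar}\Phi\le2N\big((1-2\lambda)^t+2e^{-\rho N/4}\big)\le4N\beta^2\le\beta/4.$$

Writing $I-Q=G(I-Q_0)G^\dagger$, we see that $\Phi$ is a sum of at most $2N^{4t}$ entries of $G^{\otimes t}\otimes\bar G^{\otimes t}$, with coefficients of modulus at most 1. Apply (R2) with $\xi=\beta N^{-4t}/4$. Some circuit $G$ of size $\mathrm{poly}(n,1/\rho)$ then has $\Phi(G)\le\beta$.

For this $G$, both $P_+(I-Q)P_+$ and $P_-QP_-$ have norm at most $\beta^{1/t}=1-\lambda$. These are the required inequalities with $\gamma=\sqrt\lambda$, and $D(Q)=O(\log(n/\rho))$. ∎
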